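# Randomized Stochastic Approximation under Unknown but Bounded Noise: Which Saddle Points Can the Noise Turn into Limits?

Claude

*Autonomous unpublished manuscript*

**Abstract:** For unimodal functions, two-measurement randomized stochastic approximation tolerates bounded observation noise that depends arbitrarily on the past. We ask whether, without unimodality, such noise can make the estimates converge to a saddle point or a maximum. We consider smooth coercive functions with Lipschitz gradient, step sizes $a/n$, perturbation sizes $bn^{-\gamma}$ with $0<\gamma<1/2$, and symmetric unit perturbations with scalar covariance matrix. Arbitrarily weak noise can make any nondegenerate critical point of Morse index one the limit with positive probability. A generic critical point of higher index is almost surely avoided if the perturbation is uniform on the sphere or if $\gamma\le1/6$. For $\gamma>1/6$ every other perturbation law loses this protection, and under the Bernoulli law every critical point can be made the limit with positive probability.

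*Keywords* — randomized stochastic approximation, simultaneous perturbation, unknown but bounded noise, avoidance of traps, Morse index.

## 1. INTRODUCTION

The procedure of Kiefer and Wolfowitz [1952] minimizes a function from noisy values. Its versions with random test perturbations go back to Granichin [1989], Polyak and Tsybakov [1990] and Spall [1992]. One of their attractions is that the noise needs no statistical model. Granichin, Granichina and Trapitsin [2015] require only that its successive differences be bounded and independent of the current perturbation, and they stress that it may depend on the past. Their motivating example is the choice of a course fee from assessments made by a subjective teacher.

That analysis assumes a unimodal function. Without this assumption, a teacher who remembers earlier fees still cannot bias a single step, because the fresh perturbation centers the error. But the teacher does decide when the steps are noisy and when they are quiet. Is this enough to make the algorithm settle at a locally *worst* fee?

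The theorems on avoidance of traps do not answer this question. They were developed by Pemantle [1990], Brandière and Duflo [1996] and Benaïm [1999], extended to non-autonomous systems by Barakat et al. [2021], and corrected and strengthened by Raimond and Tarrès [2023]. They bound the noise from above and below on a common deterministic scale, and unknown but bounded noise has no such lower bound. Among gradient-free methods, Flokas et al. [2019] treat exact function values, and Ren et al. [2023] add isotropic perturbations to the iterates. Qiu et al. [2026] replace excitation by a pathwise stable manifold argument. This needs regular dependence of the update on the iterate, which noise reacting to the past need not have.

In the opposite direction, multiplicative noise is known to stabilize some unstable equilibria (Arnold et al. [1983], Khasminskii [2012]). Ziyin et al. [2022] use this effect to make constant-step stochastic gradient descent converge to a maximum. Li and Hu [2026] give a nonsmooth example with decreasing steps. Adaptive choice of the step distribution of a random walk was studied by Peres et al. [2013] and Gurel-Gurevich et al. [2014].

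We show that for smooth functions and step sizes $a/n$ the answer depends on the Morse index, on the rate of decrease of the perturbation size, and on the perturbation law beyond its covariance. For the Bernoulli and spherical laws we classify all generic critical points of positive index. To our knowledge, no avoidance theorem was previously available for arbitrary bounded noise depending on the past. The guiding fact is classical: Brownian motion hits hypersurfaces but misses submanifolds of codimension two.

Section 2 states the problem and the assumptions. Section 3 contains the main theorem and its proof. Section 4 gives two examples, and Section 5 concludes.

## 2. OPTIMIZATION PROBLEM AND TEST PERTURBATIONS

A function $f:\mathbb R^d\to\mathbb R$ is observed at chosen points $\mathbf x_t$ through $y_t=f(\mathbf x_t)+v_t$. Starting from a fixed $\theta_1$, the randomized stochastic approximation (RSA) algorithm is

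$$
\begin{cases}
\mathbf x_{2n-1}=\theta_n-\beta_n\Delta_n,\quad \mathbf x_{2n}=\theta_n+\beta_n\Delta_n,\\[1mm]
\theta_{n+1}=\theta_n-\dfrac{\alpha_n}{2\beta_n}\Delta_n(y_{2n}-y_{2n-1}).
\end{cases}\tag{1}
$$

We write $|\cdot|$ for the Euclidean norm, put $\bar v_n=v_{2n}-v_{2n-1}$, and make four assumptions.

**A1:** $f\in C^\infty$, $\nabla f$ is Lipschitz with constant $M$, and $f(x)\to\infty$ as $|x|\to\infty$.

**A2:** The $\Delta_n$ are independent copies of a symmetric random vector $\Delta$ with $|\Delta|=1$ and $E\Delta\Delta^T=I/d$.

**A3:** $\alpha_n=a/n$ and $\beta_n=bn^{-\gamma}$, where $a,b>0$ and $0<\gamma<1/2$.

**A4:** $|\bar v_n|\le c_v$. There is a filtration $(\mathcal F_n)$ such that $\bar v_n$ and $\Delta_1,\dots,\Delta_{n-1}$ are $\mathcal F_n$-measurable and $\Delta_n$ is independent of $\mathcal F_n$.

Conditional expectation given $\mathcal F_n$ is denoted by $E_n$. The perturbation is *Bernoulli* if it is uniform on $\{\pm1/\sqrt d\}^d$, and *spherical* if it is uniform on the unit sphere.

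Let $\theta^*$ be a critical point and $H=\nabla^2f(\theta^*)$. The *unstable space* $\mathcal E$ is spanned by the eigenvectors of $H$ with negative eigenvalues. Its dimension $k$ is the *index*, and $\Pi$ is the orthogonal projection onto it. The leading bias of the difference quotient is given by

$$B=\tfrac16E\big(\Delta\,\nabla^3f(\theta^*)[\Delta,\Delta,\Delta]\big).$$

A critical point with $k\ge1$ is called *generic* if

$$\det H\ne0,\qquad \Pi B\ne0,\qquad \Pi\Delta\ne0\ \text{ a.s.}\tag{2}$$

For each law, (2) excludes only a Lebesgue null set of pairs $(H,\nabla^3f(\theta^*))$. Indeed, the cubic $\langle e,x\rangle|x|^2$ gives $B=e/d$, so $B$ is a surjective linear function of the third derivative. The last condition holds for almost every $H$ by Fubini's theorem.

## 3. MAIN RESULT

**Definition.** A critical point $\theta^*$ is a *trap* if, for every $\theta_1$ and every $c_v>0$, some noise satisfying **A4** gives $\mathrm P(\theta_n\to\theta^*)>0$. It is *avoided* if this probability is zero for every $\theta_1$, every $c_v$ and every noise satisfying **A4**.

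**Theorem 1.** **If** assumptions **A1–A3** hold, **then** algorithm (1) has the following properties.

**(a)** Every critical point of index one with $\det H\neq0$ is a trap.

**(b)** If the perturbation is spherical, or if $\gamma\le1/6$, every generic critical point of index $k\ge2$ is avoided.

**(c)** If the perturbation is Bernoulli and $\gamma>1/6$, every critical point is a trap.

**(d)** Let $d\ge2$ and $\gamma>1/6$, and let the perturbation be non-spherical. For almost every two-dimensional subspace $\mathcal L$, every critical point with unstable space $\mathcal L$, whose other Hessian eigenvalues are at least $d/a$, is a trap.

Any derivatives of orders two and three at a critical point are realized by some function satisfying **A1**. Hence (b) and (d) give a characterization.

**Corollary.** Let $d\ge2$ and let **A2–A3** hold. Algorithm (1) avoids all generic critical points of index at least two of all functions satisfying **A1** if and only if $\gamma\le1/6$ or the perturbation is spherical.

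### 3.1 Proof: preliminaries

Put $\theta^*=0$. The positive constants $c,C$, and those in $O(\cdot)$, are deterministic. They do not depend on $n$ or on the parameters $\delta$ (small) and $n_0$ (large) used below.

Set $z_n=\beta_n^2$ and $r_n=-\alpha_n\bar v_n/(2\beta_n)$. Choosing the noise amounts to choosing an $\mathcal F_n$-measurable $r_n$ with

$$|r_n|\le\bar r_n:=\frac{ac_v}{2b}\,n^{\gamma-1}.$$

Let $q(x,\beta,\Delta)=(f(x+\beta\Delta)-f(x-\beta\Delta))/(2\beta)$ and $q_n=q(\theta_n,\beta_n,\Delta_n)$. On bounded sets, $q=\langle\nabla f(x),\Delta\rangle+O(\beta^2)$. The function $E(\Delta q)$ is smooth and even in $\beta$. By Whitney [1943] it equals $h(x,\beta^2)$ for a smooth $h$, and

$$h(x,0)=\nabla f(x)/d,\qquad h(x,z)=Hx/d+Bz+O(|x|^2+z^2).$$

Thus

$$\theta_{n+1}-\theta_n=(r_n-\alpha_nq_n)\Delta_n=-\frac an h(\theta_n,z_n)+r_n\Delta_n+\frac{\xi_n}n,\tag{3}$$

where $E_n\xi_n=0$, and $|\xi_n|\le C(|\theta_n|+z_n)$ when $|\theta_n|\le1$.

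Like Flokas et al. [2019], we include the perturbation size in the state. Let $X_n=(\theta_n,z_n)$ and $\Phi(x,z)=(-ah(x,z),-2\gamma z)$. Then

$$E_n(X_{n+1}-X_n)=\Phi(X_n)/n+O(z_n/n^2).$$

Following Pemantle [1990], we measure the displacement from the stable manifold of this vector field.

**Lemma 1.** Let $\det H\ne0$ and $k\ge1$. Near $0\in\mathbb R^{d+1}$ there are a smooth $\mathcal E$-valued map $G$ and smooth families of linear maps $N:\mathbb R^d\to\mathcal E$ and $A:\mathcal E\to\mathcal E$ such that

$$G=\Pi x+\kappa z+O(|x|^2+z^2),\qquad \partial_xG=N+O(|G|),\qquad NN^T=I,\qquad N(0)=\Pi,$$

$$\partial G\,\Phi=AG,\qquad \langle u,Au\rangle\ge\lambda|u|^2,\qquad N\nabla f=O(|G|+|z|).$$

Here $\lambda>0$, and $\kappa\ne0$ if $\Pi B\ne0$.

*Proof.* The origin is a hyperbolic zero of $\Phi$. Its unstable subspace is $\mathcal E\times\{0\}$, and its stable subspace contains $\mathcal E^\perp\times\{0\}$. So the local stable manifold is the zero set of a smooth map $G_0=\Pi x-w(x-\Pi x,z)$ with $\partial_xG_0(0)=\Pi$. Put

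$$S=(\partial_xG_0\,\partial_xG_0^T)^{-1/2},\qquad G=SG_0,\qquad N=S\,\partial_xG_0.$$

This gives the first line of the lemma. By invariance, $\partial G\,\Phi$ vanishes where the submersion $G$ does, so it equals $AG$ by Hadamard's lemma. Comparing linear terms gives

$$A(0)=-\tfrac adH|_{\mathcal E},\qquad (A(0)+2\gamma I)\kappa=-a\Pi B.$$

The last estimate follows from $AG=-\frac ad\,\partial_xG\,\nabla f+O(|z|)$. ∎

For $X_n$ near $0$ and large $n$ define

$$U_n=G(X_n),\quad W_n=U_{n+1}-U_n,\quad g_n=\nabla f(\theta_n),\quad T_n=|r_n|+(|g_n|+z_n)/n.$$

When one step is considered we omit the index $n$ and evaluate $N,A$ at $X_n$. We have $|X_{n+1}-X_n|\le CT$ and $T\le Cn^{\gamma-1}$. Taylor's formula gives $|W|\le CT$ and

$$W=(r-\alpha q)N\Delta+\omega+O(T|U|+T^2),\qquad \omega=(z_{n+1}-z_n)\,\partial_zG(X_n),\tag{4}$$

$$E_nW=AU/n+O(T^2+T/n).\tag{5}$$

### 3.2 Proof of (b)

We treat together case I (spherical perturbation) and case II ($\gamma\le1/6$).

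**Step 1. The algorithm cannot follow the stable manifold exactly.** We show that, near $0$ and for large $n$,

$$E_n|W|^2\ge cT^2.\tag{6}$$

Let $W_0=(r-\alpha q)N\Delta+\omega$. Since $k\ge2$, there is a unit vector $\nu\in\mathcal E$ orthogonal to $\omega$. For $|u|\le1$, the distance from $\omega$ to $\mathbb Ru$ is at least $|\omega|\,|\langle\nu,u\rangle|$. As $\kappa\ne0$, it follows that

$$(E_n|W_0|^2)^{1/2}\ge|\omega|/\sqrt d\ge cz/n.$$

By symmetry and (2), the quadratic form $(r,w)\mapsto E\big[(r-\langle w,\Delta\rangle)^2|\Pi\Delta|^2\big]$ is positive definite. It remains uniformly so when $\Pi$ is replaced by a nearby $N$. Therefore

$$(E_n|W_0|^2)^{1/2}\ge c(|r|+|g|/n)-Cz/n.$$

A suitable convex combination of the two bounds gives $E_n|W_0|^2\ge cT^2$. The remainder in (4) is small relative to $T$, so (6) follows.

**Step 2. The isotropic part of a step.** Define

$$
\begin{aligned}
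&\text{case I:}&& s_n=z_n,&& Y=\big(r-\alpha\langle g-N^TNg,\Delta\rangle\big)N\Delta;\\
&\text{case II:}&& s_n=|\theta_n|+z_n,&& Y=rN\Delta.
\end{aligned}
$$

In case I the conditional law of $Y$ is invariant under every orthogonal map $O$ of $\mathcal E$. To see this, apply the orthogonal map $N^TON+I-N^TN$ to $\Delta$.

In both cases $Y$ is conditionally symmetric, $E_nYY^T$ is a multiple of the identity, and $|Y|\le CT$. Also $T\ge cs/n$, because $\det H\ne0$. By (4) and Lemma 1,

$$|W-Y|\le Ce,\qquad e:=(|U|+s)/n+T|U|+T^2.\tag{7}$$

**Step 3. Localization.** We claim that almost surely on $\{\theta_n\to0\}$, for all large $j$,

$$\sup_{n\ge j}s_n^2\le Cs_j^2\ln\ln j.\tag{8}$$

In case I this is obvious. In case II put

$$m_j=\sum_{n\ge j}(r_n\Delta_n+\xi_n/n)\mathbf 1\{|\theta_n|\le1\}.$$

The summands are martingale differences bounded by $Cn^{\gamma-1}$. Apply the maximal Azuma inequality to the tails starting at $2^i$, and then the Borel–Cantelli lemma. For all large $j$ we get

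$$\sup_{n\ge j}|m_n|\le Cj^{\gamma-1/2}\sqrt{\ln\ln j}\le Cz_j\sqrt{\ln\ln j},$$

where the second inequality uses $\gamma\le1/6$.

On $\{\theta_n\to0\}$, the sequence $x_n=\theta_n+m_n$ tends to zero. Each of its coordinates in an eigenbasis of $H$ eventually satisfies

$$u_{n+1}=(1-\mu/n)u_n+b_n/n,\qquad \mu\ne0,\qquad |b_n|\le C(|x_n|^2+|m_n|+z_n).$$

Let $\bar b=\sup_{n\ge j}|b_n|$ with $j$ large. If $\mu>0$, induction gives $|u_n|\le\max(|u_j|,\bar b/\mu)$ for $n\ge j$. If $\mu<0$, then $|u_n|\le\bar b/|\mu|$, since otherwise $|u_n|$ would increase from then on. Absorbing the quadratic term, we obtain

$$\sup_{n\ge j}|x_n|\le C\big(|x_j|+z_j\sqrt{\ln\ln j}\big),$$

which proves (8).

Now put

$$K_n=\ln\ln n\cdot\ln\ln\ln n,\qquad \rho_n=\min_{n_0\le j\le n}K_js_j^2/j,$$

$$\tau=\inf\{n\ge n_0:\ |X_n|>\delta\ \text{ or }\ s_n^2/n>\delta^2\rho_n\}.$$

By (8), almost surely on $\{\theta_n\to0\}$ we have $\tau=\infty$ for all large $n_0$. It therefore suffices to prove that $\tau<\infty$ a.s. for one $\delta>0$ and every large $n_0$.

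For $n_0\le n<\tau$,

$$n^{-3}\le\rho\le K_ns^2/n,\qquad s/n\le\delta\sqrt{\rho/n}.\tag{9}$$

Set $Q=|U|^2+\rho$ and $L=\ln(1/Q)$. Then $L\le3\ln n$, and $L$ is as large as we wish when $\delta$ is small and $n_0$ is large.

**Step 4. The drift of the logarithm.** Let

$$D=\ln(|U+W|^2+\rho)-\ln Q,\qquad \chi(t)=t+\frac{\min(t^2,1)}{6L}.$$

We prove that for $n_0\le n<\tau$, whatever the value of $r_n$,

$$E_n\chi(D)\ge\frac c{nK_n}.\tag{10}$$

*Short steps: $T\le L^{-2}\sqrt Q$.* Put $\Sigma=E_nWW^T$ and

$$J_1=\frac{|U|^2}{nQ},\qquad J_2=\frac{T^2\rho}{Q^2},\qquad J_3=\frac{T^2}{LQ}.$$

Here $|D|\le1$, and expansion of the logarithm gives

$$E_n\chi(D)=\frac{2\langle U,E_nW\rangle+\operatorname{tr}\Sigma}{Q}-\Big(2-\frac2{3L}\Big)\frac{\langle U,\Sigma U\rangle}{Q^2}+O(J_3/L).\tag{11}$$

By (6) and (7), $\Sigma=\sigma^2I+O(Te)$ with $\sigma^2=\operatorname{tr}\Sigma/k\ge cT^2$. Since $k\ge2$,

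$$\frac{k\sigma^2}Q-\Big(2-\frac2{3L}\Big)\frac{\sigma^2|U|^2}{Q^2}\ge\frac{\sigma^2}{Q^2}\Big(2\rho+\frac{2|U|^2}{3L}\Big)\ge c(J_2+J_3).$$

Together with (5), this shows that (11) is at least

$$c(J_1+J_2+J_3)-C\Big(\frac{J_3}L+\frac{T^2(|U|+T)}Q+\frac{|U|T}{nQ}+\frac{|U|^2Ts}{nQ^2}\Big).$$

The second error term is $O(J_3/L)$, because $\sqrt Q\le L^{-2}$. The third is at most $n^{-1/2}(J_1+LJ_3)$. By (9), the fourth is at most $\delta\sqrt{J_1J_2}$. All four are absorbed by the positive terms.

Finally, $T^2\ge cs^2/n^2\ge c\rho/(nK_n)$. Hence

$$J_1+J_2\ge\frac c{nK_n}\Big(\frac{|U|^2}Q+\frac{\rho^2}{Q^2}\Big).$$

The last bracket is at least $3/4$, which proves (10) for short steps.

*Long steps: $T>L^{-2}\sqrt Q$.* Put $R=\sqrt Q+T\le2L^2T$. By (9) and $T\le Cn^{-1/2}$,

$$|W-Y|\le Cn^{-1/2}R=o(T).\tag{12}$$

Let $D_0$ be defined as $D$, with $Y$ in place of $W$. We first check that $E_nD_0\ge0$. Since $k\ge2$, the Laplacian of $\ln(|u|^2+\rho)$ is at least $4\rho/(|u|^2+\rho)^2$. In case I the claim is therefore the mean value inequality for subharmonic functions. In case II, the condition $\gamma\le1/6$ gives $|r|\le Cz/\sqrt n\le C\delta\sqrt\rho$. The odd Taylor terms have zero mean, so

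$$E_nD_0\ge\frac{2r^2\rho}{dQ^2}-\frac{Cr^4}{Q^2}\ge0.$$

By (6) and (12), $E_n|Y|^2\ge cT^2$. Since $Y$ is symmetric and $|Y|\le CT$, the event $\{|Y|\ge cT,\ \langle U,Y\rangle\ge0\}$ has conditional probability at least $c$. On it, $D_0\ge cL^{-4}$. Consequently

$$E_n\chi(D_0)\ge cL^{-9}.\tag{13}$$

To compare $D$ with $D_0$, let $t=n^{-1/4}$ and $\Omega=\{|U+Y|^2+\rho\le t^2R^2\}$. Outside $\Omega$, (12) gives $|D-D_0|\le Cn^{-1/4}$. On $\Omega$ we use $|D-D_0|\le3\ln n$. In case II the event $\Omega$ is empty, because $T\le C\delta\sqrt\rho$. In case I there are two possibilities.

- If $|U|\ge\sqrt t\,R$, then on $\Omega$ the direction of $Y$ is within angle $C\sqrt t$ of $-U$. This has probability at most $C\sqrt t$.
- If $|U|<\sqrt t\,R$, then on $\Omega$ we have $T\ge R/2$ and $|Y|\le4\sqrt t\,T$. Write $|Y|=|N\Delta|\,|r-\langle w,\Delta\rangle|$, where $|r|+|w|\ge cT$ because $E_n|Y|^2\ge cT^2$. Either $|N\Delta|\le t^{1/4}$ or $|r-\langle w,\Delta\rangle|\le4t^{1/4}T$, and the latter is possible only if $|w|\ge cT$. A coordinate of a spherical vector lies in an interval of length $\ell$ with probability at most $C\sqrt\ell$. So $\Omega$ has probability at most $Ct^{1/8}$.

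Thus $E_n|D-D_0|\le Cn^{-1/32}\ln n$. Since $\chi$ is 2-Lipschitz and $L\le3\ln n$, (13) implies (10) for long steps too.

**Step 5. A bounded supermartingale.** Define

$$\Psi(u,\rho)=\Big(\frac{\ln(|u|^2+\rho)}{\ln\rho}\Big)^{1/2}\in[0,1],\qquad \Psi_n=\Psi(U_n,\rho_n).$$

For small $|u|^2+\rho$ the function $\Psi$ is nondecreasing in $\rho$, because $t\ln(1/t)$ increases near zero. As $\rho_{n+1}\le\rho_n$, we get $\Psi_{n+1}\le\sqrt{(L-D)/\ln(1/\rho_n)}$. Moreover,

$$\sqrt{L-D}=\sqrt L-\frac{D+(\sqrt L-\sqrt{L-D})^2}{2\sqrt L}\le\sqrt L-\frac{\chi(D)}{2\sqrt L}.$$

By (9) and (10), for $n_0\le n<\tau$,

$$E_n\Psi_{n+1}\le\Psi_n-\frac c{nK_n\ln n}.$$

Summation gives $\sum_{n\ge n_0}\mathrm P(\tau>n)/(nK_n\ln n)\le C$. The series $\sum1/(nK_n\ln n)$ diverges, so $\tau<\infty$ a.s. This proves (b).

### 3.3 Proof of (a)

The next two lemmas serve for all our constructions of traps. In each construction the noise is set to zero once the attempt has failed.

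**Lemma 2.** Fix $\theta_1$, $c_v>0$ and a bounded sequence $(\bar\theta_n)$. For every large $n_0$ there are deterministic $r_n$, $n<n_0$, with $|r_n|\le\bar r_n$ and $\mathrm P(|\theta_{n_0}-\bar\theta_{n_0}|<1/n_0)>0$.

*Proof.* Take $r_n=0$ for $n<n_1=\lceil n_0/2\rceil$. For these $n$, once $\alpha_nM\le1$,

$$f(\theta_{n+1})-f(\theta_n)\le-\alpha_nq_n\langle \nabla f(\theta_n),\Delta_n\rangle+\tfrac12\alpha_nq_n^2\le\tfrac12M^2\alpha_n\beta_n^2.$$

The right side is summable. By **A1**, $\theta_{n_1}$ lies in a ball that does not depend on $n_0$. Fix any values of $\Delta_n$, $n<n_1$, in the support of $\Delta$.

For $n_1\le n<n_0$ let $\ell_n=|\bar\theta_{n_0}-\theta_n|$. By **A2** we can fix a value of $\Delta_n$ in the support with $\langle\Delta_n,\bar\theta_{n_0}-\theta_n\rangle\ge\ell_n/\sqrt d$. Choose $r_n$ so that, for this value, the step equals $t_n\Delta_n$ with $t_n=\min(\ell_n/\sqrt d,\bar r_n/2)$. Then

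$$\ell_{n+1}^2\le\ell_n^2-t_n\ell_n/\sqrt d\le(1-cn^{\gamma-1})\ell_n^2.$$

The path stays bounded, so $|r_n|\le\bar r_n/2+C/n\le\bar r_n$. Also $\ell_{n_0}\le C\exp(-cn_0^\gamma)<1/n_0$. With these $r_n$ fixed, the strict inequality persists in a neighborhood of the chosen perturbation values, and this neighborhood has positive probability. ∎

**Lemma 3.** Let $n_0=\nu_0<\nu_1<\dots$ be finite stopping times, let $V_n\ge0$ be adapted, and let $\iota$ be a stopping time of $(\mathcal F_{\nu_i})$. Suppose that $E(V_{\nu_{i+1}}\mid\mathcal F_{\nu_i})\le V_{\nu_i}+C/\nu_i$ for $i<\iota$. Then, for $\varepsilon>0$,

$$\mathrm P(\iota<\infty,\ V_{\nu_\iota}>\nu_\iota^{\varepsilon}\mid\mathcal F_{n_0})\le n_0^{-\varepsilon}(V_{n_0}+C+C/\varepsilon).$$

*Proof.* The sequence $\nu_i^{-\varepsilon}V_{\nu_i}+C\sum_{j\ge\nu_i}j^{-1-\varepsilon}$, stopped at $\iota$, is a nonnegative supermartingale. Apply the maximal inequality. ∎

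Now let $k=1$ and identify $\mathcal E$ with $\mathbb R$. Choose $\bar\theta_n\to0$ with $G(\bar\theta_n,z_n)=0$, and condition on the event of Lemma 2. For $n\ge n_0$ put $u_n=\sqrt n\,U_n$ and

$$r_n=\bar r_n\mathbf 1\{|u_n|>3\}.\tag{14}$$

Let $\psi(u)=(1+u^2)^{1/4}$, $V_n=\psi(u_n)$ and $S_n=|\theta_n-\Pi\theta_n|^2$. Let $\tau$ be the first $n\ge n_0$ with $V_n>n^{\gamma/4}$ or $S_n>\delta^2$.

Before $\tau$ we have $|u_n|\le n^{\gamma/2}$, and Lemma 1 gives

$$|\theta_n|\le C(\sqrt{S_n}+|U_n|+z_n).\tag{15}$$

Since the steps tend to zero, induction shows that $X_n$ stays in the domain of $G$ up to time $\tau$. Also

$$u_{n+1}-u_n=\sqrt{n+1}\,W_n+O(|u_n|/n)=o(1).$$

If $|u_n|\le3$, then $T_n\le C/n$. By (5), this increment has conditional mean and second moment $O(1/n)$. So $E_nV_{n+1}\le V_n+C/n$.

If $|u_n|>3$, put $\sigma_n^2=n\bar r_n^2$, which is of order $n^{2\gamma-1}$. By (4), $W_n=\bar r_nN\Delta_n+o(\bar r_n)$, so the second moment of the increment is at least $c\sigma_n^2$. By (5), its mean is $O(|u_n|/n+\sigma_n^2/\sqrt n)$. For $|u|\ge2$ we have $|\psi'(u)|\le|u|^{-1/2}$ and $\psi''(u)\le-c|u|^{-3/2}$. Hence

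$$E_nV_{n+1}-V_n\le|u_n|^{-3/2}\Big(\frac{Cu_n^2}n+\frac{C|u_n|\sigma_n^2}{\sqrt n}-c\sigma_n^2\Big)\le0.$$

By Lemma 3, the probability of stopping because of $V_n$ is $O(n_0^{-\gamma/4})$.

The matrix $H$ is positive definite on $\mathcal E^\perp$. For small $\delta$ and $n<\tau$, (3) and (15) give

$$E_nS_{n+1}\le(1-c/n)S_n+C\big(n^{-3/2}+n^{-1-2\gamma}+n^{2\gamma-2}\big).$$

The last terms are summable. Adding their tail sum to $S_n$ and stopping at $\tau$, we obtain a nonnegative supermartingale whose initial value tends to zero as $n_0\to\infty$. So the probability of stopping because of $S_n$ also tends to zero.

On $\{\tau=\infty\}$, the same inequality shows that almost surely $S_n$ converges and $\sum S_n/n<\infty$. Thus $S_n\to0$. Since also $U_n\to0$, (15) gives $\theta_n\to0$. This proves (a).

### 3.4 Proof of (c) and (d)

Let $\mathcal L$ be a subspace with orthogonal projection $\Pi_{\mathcal L}$. Call $\mathcal L$ *steerable* if for each unit $u\in\mathcal L$ there are $m$ and bounded Borel functions $t_j=t_j(\Delta_1,\dots,\Delta_{j-1})$ such that

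$$-\infty\le E\ln\Big|u+\sum_{j=1}^mt_j\Pi_{\mathcal L}\Delta_j\Big|<0.$$

**Lemma 4.** Let $\gamma>1/6$. Suppose that $\mathcal L$ is steerable and $H$-invariant, and that all eigenvalues of $H$ on $\mathcal L^\perp$ are at least $d/a$. Then the critical point is a trap.

*Proof.* We first make the steering uniform. As $p\downarrow0$, $(x^p-1)/p$ decreases to $\ln x$. So for each unit $u$ the strategy in the definition makes some $p$-th moment less than one, and the same strategy works for nearby $u$. Take a finite cover of the unit sphere of $\mathcal L$ and the smallest of the exponents. Pad the strategies with zeros, rescale them and repeat them. We obtain $p\in(0,1]$, $m$, $R$ and, for all $u\in\mathcal L$, strategies that are Borel in $u$ and satisfy

$$|t_j|\le R|u|,\qquad E\Big|u+\sum_{j=1}^mt_j\Pi_{\mathcal L}\Delta_j\Big|^p\le\tfrac14|u|^p.\tag{16}$$

Since $\gamma>1/6$, we can choose $\sigma$ with

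$$\tfrac12-\gamma<\sigma<\min(2\gamma,\tfrac12)$$

such that $-\sigma$ is not an eigenvalue of $\partial\Phi(0)$. We use the strong stable manifold theorem (Hirsch et al. [1977]). It provides a local manifold, tangent to the spectral subspace of the eigenvalues below $-\sigma$, on which solutions of $\dot X=\Phi(X)$ are $O(e^{-\sigma t})$.

The coordinate $z$ is a left eigenvector with eigenvalue $-2\gamma<-\sigma$, so it does not vanish identically on that subspace. Hence one such solution $(x(t),z(t))$ has $z>0$. After a time shift, $z(t)=b^2e^{-2\gamma t}$. For large $n$ the points $\bar\theta_n=x(\ln n)$ satisfy

$$\bar\theta_n=O(n^{-\sigma}),\qquad \bar\theta_{n+1}=\bar\theta_n-\frac anh(\bar\theta_n,z_n)+O(n^{-2-\sigma}).$$

Put $u_n=n^{\sigma+1/2}(\theta_n-\bar\theta_n)$ and $\eta=\sigma+\gamma-\frac12\in(0,\frac12)$. While $|u_n|\le n^\eta$, we have $\theta_n=O(n^{-\sigma})$, and (3) gives

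$$u_{n+1}=u_n+\frac1n\Big(\big(\sigma+\tfrac12\big)I-\frac adH\Big)u_n+t_n\Delta_n+\frac{\zeta_n}{\sqrt n}+O(1/n).\tag{17}$$

Here $E_n\zeta_n=0$ and $|\zeta_n|\le C$. The control $t_n=(n+1)^{\sigma+1/2}r_n$ may take any value with $|t_n|\le cn^\eta$.

Condition on the event of Lemma 2, so that $|u_{n_0}|\le1$. Write $u'=\Pi_{\mathcal L}u$ and $u''=u-u'$, and set

$$\psi(u)=(1+|u|^2)^{p/2},\qquad V_n=\psi(u_n')+\frac{\psi(u_n'')}{2((mR)^p+1)}.$$

The function $\psi$ has bounded first and second derivatives. It satisfies $|u|^p\le\psi(u)$ and $\psi(u+w)\le\psi(u)+|w|^p$.

The first decision time is $n_0$. At a decision time $n$ we stop if $V_n>n^{p\eta/2}$. Otherwise $|u_n|\le Cn^{\eta/2}$, and we act as follows.

- If $|u_n'|^p\le8$, take $t_n=0$ and decide again at time $n+1$. The matrix in (17) is negative definite on $\mathcal L^\perp$, so Taylor's formula gives $E_nV_{n+1}\le V_n+C/n$.
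- If $|u_n'|^p>8$, apply (16) to $u_n'$ and decide again at time $n+m$. The controls and the states are $O(n^{\eta/2})$ during these steps, so the controls are admissible. By (17), $u_{n+m}$ differs from $u_n+\sum t_j\Delta_j$ by at most one. Thus $E_n\psi(u'_{n+m})\le2+|u_n'|^p/4\le|u_n'|^p/2$, and the second term of $V$ grows by at most $|u_n'|^p/2$. Hence $E_nV_{n+m}\le V_n$.

By Lemma 3, the probability of ever stopping tends to zero as $n_0\to\infty$. If we never stop, then $|u_n|\le Cn^{\eta/2}$ for all $n\ge n_0$, and so $\theta_n\to0$. ∎

*Proof of (c).* The atoms of the Bernoulli law contain a basis $e_1,\dots,e_d$. Write $u=-\sum t_je_j$. Then $u+\sum t_j\Delta_j=0$ with positive probability, so the expected logarithm is $-\infty$. Apply Lemma 4 with $\mathcal L=\mathbb R^d$.

*Proof of (d).* By Lemma 4 it suffices to show that almost every plane is steerable.

The homogeneous harmonic polynomials of degree $j$ form an irreducible representation of the orthogonal group. They are therefore spanned by the polynomials $(\langle e_1,x\rangle+i\langle e_2,x\rangle)^j$ with $e_1,e_2$ orthonormal. Only the spherical law gives mean zero to all of them for all $j\ge1$. So, for some $j\ge1$ and some frame,

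$$Z=\langle e_1,\Delta\rangle+i\langle e_2,\Delta\rangle\quad\text{satisfies}\quad EZ^j\ne0.$$

For $d\ge3$ the frames form a connected analytic manifold, so this holds for almost every frame. For $d=2$ there is only one plane. Identify the plane of such a frame with $\mathbb C$.

By **A2**, $|Z|\le1$, $EZ=EZ^2=0$ and $E|Z|^2=2/d$. The function

$$\Gamma(w)=E\ln|1+wZ|=\operatorname{Re}\sum_{l\ge1}\frac{(-1)^{l-1}}lw^lEZ^l$$

is harmonic and nonconstant in the unit disc, and $\Gamma(0)=0$. Hence there are $\varrho_0\in(0,1)$, $\varepsilon>0$ and an open arc $\mathcal I$ such that $\Gamma(\varrho_0e^{-i\varphi})\le-\varepsilon$ for $\varphi\in\mathcal I$.

A control $t=\varrho|u|$ multiplies the current position $u$ by $1+\varrho e^{-i\arg u}Z$. Make $m$ such steps with $\varrho=m^{-1/2}$. The increments of the complex logarithm of the position are $O(m^{-1/2})$ and have conditional means $O(m^{-3/2})$. Their imaginary parts have conditional variances $1/(dm)+O(m^{-3/2})$.

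So the expected change of $\ln|u|$ is $O(m^{-1/2})$. By the martingale central limit theorem, the change of the argument tends in law to $\mathcal N(0,1/d)$. For large $m$ the final argument therefore lies in $\mathcal I$ with probability at least some $p_0>0$ independent of $m$. On this event make one more step with $\varrho=\varrho_0$, and otherwise stay put.

The total expected change of $\ln|u|$ is at most $Cm^{-1/2}-p_0\varepsilon$, which is negative for large $m$. The plane is steerable, and Theorem 1 is proved. ∎

*Remark 1.* The threshold $1/6$ compares two lengths. Between times $n$ and $2n$, the finite-difference errors scatter the estimate by about $\beta_n^2/\sqrt n$. The largest single jump available to the noise is about $1/(n\beta_n)$. When $\gamma>1/6$ the jump is the larger, and the noise can exploit the shape of the perturbation law. Both regimes are in use: $\gamma=1/6$ is the classical choice for three times differentiable functions, and $\gamma=1/4$ for functions with Lipschitz gradient.

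*Remark 2.* Part (a) does not rely on the randomness vanishing at the critical point. Add to the update a term $\alpha_n\zeta_n$, where $\zeta_n$ is uniform in a fixed ball centered at zero and independent of $\mathcal F_n$ and $\Delta_n$. Lemma 2 holds with the values $\zeta_n=0$ fixed along the chosen path, and the rest of Section 3.3 holds with $T_n=|r_n|+1/n$. So this usual remedy does not remove traps of index one.

*Remark 3.* Excitation on the scale of the observation noise does remove them, by the classical mechanism. Let the experimenter add a fresh fair random sign to each difference $y_{2n}-y_{2n-1}$. Then every critical point with $\det H\ne0$ and $k\ge1$ is avoided. Indeed, take $T_n=n^{\gamma-1}$ and $s_n=n^\gamma$ in Section 3.2. Now (6) is immediate, $s_n^2/n\le\delta^2\rho_n$ holds for all $n\ge n_0$, and all steps are short. In (11) we have $\operatorname{tr}\Sigma/Q\ge c(J_2+J_3)$ and $\langle U,\Sigma U\rangle/Q^2\le C\delta\sqrt{J_1J_2}$. So (10) and Step 5 hold for every $k\ge1$.

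## 4. EXAMPLES

*A course fee.* As in Granichin, Granichina and Trapitsin [2015], let $d=1$, let $\theta$ be the fee, and let $v_t$ be the subjective part of the assessment. Suppose that **A1–A3** hold and that the loss $f$ has a nondegenerate local maximum $\theta^*$. For simplicity let $f$ be locally symmetric about $\theta^*$, so that one may take $G=\theta-\theta^*$. Rule (14) becomes

$$v_{2n-1}=0,\qquad v_{2n}=-c_v\mathbf 1\{|\theta_n-\theta^*|>3/\sqrt n\}.$$

The teacher need not know the sign of the perturbation, or on which side of $\theta^*$ the estimate lies. Yet if $|\theta_{n_0}-\theta^*|\le n_0^{-1/2}$, the fee converges to this locally worst value with probability $1-O(n_0^{-\gamma/4})$.

*Two control parameters.* Let $d=2$, and let $f$ satisfy **A1** and equal $-|x|^2/2+x_1|x|^2$ near zero. The maximum at zero is generic for every law, since $\Pi=I$ and $B=(1/2,0)$. With $\gamma=1/6$ it is avoided for every law satisfying **A2**. With $\gamma=1/4$ it is avoided when $\Delta$ is uniform on the circle. But it is a trap when $\Delta$ is uniform on the vertices of a regular $2m$-gon, however large $m\ge2$ is.

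## 5. CONCLUSION

Bounded noise that depends on the past contributes nothing to the mean step of the RSA algorithm, but it can make an unstable critical point the limit. Under **A1–A4** this is possible at every nondegenerate point of index one. Protection at all generic points of higher index holds exactly when the perturbation is spherical or $\gamma\le1/6$. The capture probability that we obtain from a distant initial point is positive but may be very small. We have not treated avoidance of non-generic points, other step sizes, or the full classification for general perturbation laws when $\gamma>1/6$.
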